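# A Short Proof that the Subbotin Posterior Mode Shrinks and Thresholds

Claude

*Autonomous unpublished manuscript*

Sardy (2009) showed that the ℓ_ν-penalized likelihood estimate of a scalar coefficient shrinks and thresholds the maximum likelihood estimate for a class of likelihoods, with thresholds that do not decrease with the penalty parameter. We give a short proof based on one observation: the data mapped to zero form an intersection of closed intervals.

The proof covers every ν ∈ [0, 1]. It assumes a differentiable, strictly convex and coercive negative log-likelihood, with a score that is continuous and strictly monotone in the observation. Second derivatives and the original restriction on the number of local extrema are not needed. The same intersection gives formulae for the Gaussian and Poisson thresholds.

Keywords: ℓ_ν-penalized likelihood, monotone likelihood ratio, posterior mode, shrinkage, Subbotin prior, threshold.

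## 1 Introduction

### 1.1 Background

Consider estimating a coefficient α from an observation $y$ with log-likelihood $l(\alpha_0+\alpha,\psi;y)$, where the background $\alpha_0$ and the nuisance parameter ψ are fixed. Under the Subbotin prior, whose density is proportional to $\exp(-\lambda|\alpha|^\nu)$, the posterior mode solves

$$\min_\alpha\; -l(\alpha_0+\alpha,\psi;y)+\lambda|\alpha|^\nu. \tag{1}$$

The limiting case ν = 0 is included by setting $|\alpha|^0=1_{\{\alpha\neq0\}}$. Theorem 5 of Sardy (2009) is the result that makes (1) a model selection method for non-Gaussian data. It states that, for a class of likelihoods, the solution is no larger in magnitude than the maximum likelihood estimate (MLE), and vanishes exactly when the MLE lies between two thresholds that are non-decreasing in λ.

The difficulty is that (1) is not convex when ν < 1. Building on the Gaussian analysis of Antoniadis and Fan (2001), Sardy assumes at most one local maximum and one local minimum on each side of zero. His proof, the only one we know for general likelihoods, then proceeds by:

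- differentiating the likelihood equation to show that the MLE is monotone in $y$;
- locating the value of $y$ at which a nonzero stationary point first appears;
- following the resulting local minimum as $y$ moves, and differentiating the gap between its objective value and the value at zero.

Recent work on least squares, such as Gagneux, Massias, and Soubies (2025, Proposition IV.1), also describes the threshold through the local minima.

For least squares it is known that one can instead compare each candidate directly with zero. Zhang and Zhang (2012) express the threshold of a penalty $p$ as $\inf_{t>0}\{t/2+p(t)/t\}$, and its value for ℓ_ν appears in Knight and Fu (2000). Giacobino, Sardy, Diaz-Rodriguez, and Hengartner (2017) study the companion question of the smallest λ that sets an estimate to zero for fixed data.

### 1.2 Proposal

We carry the direct comparison with zero over to general likelihoods. The data for which zero does at least as well as one fixed competitor form a closed interval that grows with λ. These three properties (being an interval, being closed, growing with λ) survive intersection over all competitors. Hence no nonzero solution of (1) has to be located, followed or compared with another.

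The ingredients are classical. The monotone likelihood ratio is that of Karlin and Rubin (1956). The use of order in place of implicit differentiation is the principle of monotone comparative statics (Topkis 1978; Milgrom and Shannon 1994). The intersection is the device that shows a subdifferential to be closed and convex (Rockafellar 1970). Our contribution is to reduce Sardy's theorem to this device and to remove hypotheses along the way. No result from these works is used in the proofs.

Section 2 states and proves the theorem. Section 3 calculates the thresholds for Gaussian and Poisson data, and Section 4 concludes. Two examples concerning the hypotheses are given in the appendices.

## 2 Subbotin(λ, ν) posterior mode estimate

### 2.1 Setting

The coefficient α ranges over an open interval Γ containing zero, and $y$ ranges over an interval $I$. As in Sardy (2009), a discrete likelihood is first extended to an interval of data. Write the log-likelihood ratio and the score as

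$$R(\alpha,y)=l(\alpha_0+\alpha,\psi;y)-l(\alpha_0,\psi;y),\qquad s(\alpha,y)=\frac{\partial R}{\partial\alpha}(\alpha,y).$$

The estimate $\hat\alpha_{\lambda,\nu}(y)$ maximizes $R(\alpha,y)-\lambda|\alpha|^\nu$ over Γ. We keep Sardy's convention of choosing zero whenever zero is a maximizer. Other ties may be broken arbitrarily. We use two assumptions.

**(A)** For each $y\in I$, the function $R(\cdot,y)$ is differentiable, strictly concave, and tends to $-\infty$ at both ends of Γ.

**(B)** For each $\alpha\in\Gamma$, the function $s(\alpha,\cdot)$ is continuous and strictly increasing on $I$.

Under (A) the MLE, which we write $m(y)$, exists and is unique, and

$$s(\alpha,y)\ \text{ has the sign of }\ m(y)-\alpha. \tag{2}$$

Moreover $s(\cdot,y)$ is continuous, being the derivative of a differentiable concave function.

Writing "increasing" rather than "monotone" in (B) loses nothing. If each $s(\alpha,\cdot)$ is strictly monotone and $y<y'$, then $s(\alpha,y')-s(\alpha,y)$ is continuous in α and never zero. The direction is therefore the same for all α, and we may replace $y$ by $-y$ if necessary.

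### 2.2 Shrinkage and thresholding

**Theorem 1** *Let ν ∈ [0, 1] and λ ≥ 0. Under (A), problem (1) has a solution, and every solution lies between $0$ and $m(y)$. In particular $|\hat\alpha_{\lambda,\nu}(y)|\le|m(y)|$.*

*If (B) also holds, then there are extended real thresholds $\varphi^{\rm l}(\lambda;\nu)$ and $\varphi^{\rm u}(\lambda;\nu)$, both non-decreasing in λ, such that for all $y\in I$*

$$\hat\alpha_{\lambda,\nu}(y)=0\quad\Longleftrightarrow\quad-\varphi^{\rm l}(\lambda;\nu)\le m(y)\le\varphi^{\rm u}(\lambda;\nu). \tag{3}$$

Proof. *Shrinkage:* If α is outside the closed segment joining $0$ and $m(y)$, moving it to the nearest point of the segment strictly increases $R$ by (2) and does not increase the penalty. On this compact segment, $R(\alpha,y)-\lambda|\alpha|^\nu$ is upper semicontinuous and so attains its maximum.

*Thresholding:* Since $R(0,y)=0$, the estimate vanishes exactly on the set

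$$Z_\lambda=\bigcap_{\alpha\in\Gamma}\{y\in I:\ R(\alpha,y)\le\lambda|\alpha|^\nu\}. \tag{4}$$

For fixed α, the function $R(\alpha,y)=\int_0^\alpha s(a,y)\,da$ is monotone in $y$ by (B), and continuous in $y$ by (B) and monotone convergence. So each set in (4) is an interval, possibly empty, that is closed in $I$ and grows with λ. The same is then true of $Z_\lambda$.

It remains to pass from $y$ to the MLE. If $y<y'$, then $s(m(y),y')>s(m(y),y)=0$, so $m(y')>m(y)$ by (2). Set

$$\varphi^{\rm l}(\lambda;\nu)=\sup_{Z_\lambda}(-m),\qquad\varphi^{\rm u}(\lambda;\nu)=\sup_{Z_\lambda}m,$$

with $\sup\emptyset=-\infty$. Both are non-decreasing in λ, and (3) is clear if $y\in Z_\lambda$ or if $Z_\lambda$ is empty. Otherwise $y$ lies on one side of $Z_\lambda$, say the right. Being closed in $I$, the set $Z_\lambda$ then has a largest element $z<y$, and $m(y)>m(z)=\varphi^{\rm u}(\lambda;\nu)$. The left side is symmetric. □

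Theorem 1 contains Theorem 5 of Sardy (2009). His hypotheses are (A) and (B), together with a negative second derivative of $l$ in α, differentiability of the score in $y$, and the restriction on local extrema. Appendix A gives a likelihood that the last restriction excludes and Theorem 1 covers.

Sardy's statement calls the score "monotone" in $y$. His proof takes this in the strict sense, $\ddot l_{\alpha Y}>0$, and so do we. If the score is only non-decreasing in $y$, the argument above still shows that $Z_\lambda$ is a closed interval growing with λ and that $m$ is non-decreasing. Hence (3) still holds whenever $m(y)$ differs from the two endpoints. Appendix B shows that it can then fail at an endpoint, so strictness cannot be dropped from either theorem.

### 2.3 Positivity of the thresholds

Like the original statement, Theorem 1 does not assert that the thresholds are positive. The following complement does, and it is here that ν ≤ 1 matters.

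**Property 1** *Let ν ∈ [0, 1]. Under (A), $\hat\alpha_{\lambda,\nu}(y)=0$ whenever*

$$|s(0,y)|\,|m(y)|^{1-\nu}\le\lambda. \tag{5}$$

*Suppose (B) also holds. If $s(0,y_0)=0$ at an interior point $y_0$ of $I$, then both thresholds are strictly positive for every λ > 0. Such a point exists if the functions $\exp l(\alpha_0+\alpha,\psi;\cdot)$, $\alpha\in\Gamma$, are probability densities with respect to a common measure on $I$.*

Proof. For α between $0$ and $m(y)$, concavity gives

$$R(\alpha,y)\le|s(0,y)|\,|\alpha|\le|s(0,y)|\,|m(y)|^{1-\nu}|\alpha|^\nu.$$

By shrinkage no other α needs to be considered, which proves the first claim.

As $y\to y_0$, the score $s(0,y)$ tends to zero and the monotone function $m$ stays bounded. So (5) holds on a neighborhood of $y_0$. There $m$ takes both signs, since it is strictly increasing and $m(y_0)=0$.

Finally, suppose $s(0,y)\ge0$ for all $y$. Then for any α < 0, strict concavity gives $R(\alpha,y)<0$ for all $y$, so one probability density lies strictly below another. This is impossible. Thus $s(0,\cdot)$ takes a negative value, and likewise a positive one. The intermediate value theorem provides $y_0$. □

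## 3 Thresholds in practice

Suppose that $R(\alpha,y)=y\,\theta(\alpha)-b(\alpha)$ with θ strictly increasing and $\theta(0)=b(0)=0$, as in an exponential family. Each inequality in (4) is then linear in $y$, so $Z_\lambda=I\cap[y^-,y^+]$ with

$$y^-=\sup_{\alpha\in\Gamma,\ \alpha<0}\frac{b(\alpha)+\lambda|\alpha|^\nu}{\theta(\alpha)},\qquad y^+=\inf_{\alpha\in\Gamma,\ \alpha>0}\frac{b(\alpha)+\lambda\alpha^\nu}{\theta(\alpha)}. \tag{6}$$

We take λ > 0 in this section.

### 3.1 Gaussian likelihood

With unit variance and $\alpha_0=0$, we have $\theta(\alpha)=\alpha$, $b(\alpha)=\alpha^2/2$ and $m(y)=y$. Both thresholds equal $\varphi=\inf_{\alpha>0}(\alpha/2+\lambda\alpha^{\nu-1})$, the expression of Zhang and Zhang (2012). For ν = 1 this is λ. For ν < 1 the function to minimize is convex, and its derivative vanishes at $\kappa=\{2\lambda(1-\nu)\}^{1/(2-\nu)}$. Therefore

$$\varphi=\frac{2-\nu}{2(1-\nu)}\,\kappa=(2-\nu)\left[\lambda\{2(1-\nu)\}^{\nu-1}\right]^{1/(2-\nu)}.$$

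These are the threshold and jump in formulae (8) and (9) of Sardy (2009).

### 3.2 Poisson likelihood

For intensity $\alpha_0+\alpha$ with $\alpha_0>0$, we have $\Gamma=(-\alpha_0,\infty)$, $\theta(\alpha)=\log(1+\alpha/\alpha_0)$, $b(\alpha)=\alpha$ and $m(y)=y-\alpha_0$. Assumptions (A) and (B) hold on $I=(0,\infty)$. A zero count violates (A), and Sardy replaces it by a small positive number. From (6),

$$\varphi^{\rm u}(\lambda;\nu)=\inf_{\alpha>0}\frac{\alpha+\lambda\alpha^\nu}{\log(1+\alpha/\alpha_0)}-\alpha_0. \tag{7}$$

For a sequence of length $N$, Sardy (2009, Section 4.2) defines the universal penalty as the solution in λ of $\varphi^{\rm u}(\lambda;\nu)=\sqrt{2\alpha_0\log N}$. A non-decreasing threshold does not by itself ensure that this solution exists and is unique. The next property does, for $N\ge2$.

**Property 2** *For the Poisson likelihood with $\alpha_0>0$ and ν ∈ [0, 1], the map $\lambda\mapsto\varphi^{\rm u}(\lambda;\nu)$ is a concave, strictly increasing bijection of $(0,\infty)$ onto itself.*

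Proof. By (7) the map is finite and is an infimum of increasing affine functions. It is therefore non-decreasing and concave, and hence continuous on $(0,\infty)$. Exchanging the infima over λ and α shows that its limit as λ → 0 is

$$\inf_{\alpha>0}\frac{\alpha}{\log(1+\alpha/\alpha_0)}-\alpha_0=0.$$

It is unbounded, because by (5) every $y$ belongs to $Z_\lambda$ for λ large enough. A non-decreasing concave function that is constant on an interval stays constant from there on, so the map is strictly increasing. □

## 4 Conclusion

Under (A) and (B), thresholding follows from the monotone likelihood ratio, whatever the number of local minima of the penalized likelihood. The form of the prior plays little part. The proof of Theorem 1 applies unchanged to any finite, lower semicontinuous penalty that vanishes at zero and is non-decreasing in $|\alpha|$ and in λ. The Subbotin form with ν ≤ 1 is used only to show that the thresholds are positive and to calculate them.

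## A A penalized likelihood with many local minima

Let $\rho'(u)=(3-u)^{-1/2}$ on $[1,2]$, and extend $\rho'$ to ℝ by its tangent lines at 1 and 2. Then $\rho''$ is continuous and bounded below by a positive constant. Choose the primitive ρ so that $e^{-\rho}$ is a density.

The location model $l(\alpha;y)=-\rho(y-\alpha)$, with $\alpha_0=0$, satisfies (A) and (B). For $y=3$, λ = 2 and ν = 1/2, the objective (1) is $\rho(3-\alpha)+2\sqrt{|\alpha|}$. Its derivative vanishes on $(1,2)$, so every point of that interval is a local minimum. □

## B Strict monotonicity cannot be dropped

Start from the probabilities $p_k(\mu)=\exp\{k\mu-k^2/2-c(\mu)\}$ on $k\in\mathbb Z$, where $c(\mu)$ is the normalizing term and $\mu\in\mathbb R$. The variance $c''$ is positive, continuous and 1-periodic, so it is bounded away from zero. By symmetry the mean satisfies $c'(0)=0$ and $c'(-1)=-1$.

Let $w(\mu)=\epsilon\tanh^3\mu$ with ε > 0. Split the outcome 0 into two outcomes $0^-$ and $0^+$, with probabilities $p_0(1-w)/2$ and $p_0(1+w)/2$. Their scores are

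$$-c'-\frac{w'}{1-w}\qquad\text{and}\qquad-c'+\frac{w'}{1+w},$$

while any other outcome $k$ has score $k-c'$. For ε small, all the log-likelihoods have second derivative bounded above by a negative constant, and the scores are non-decreasing along $\ldots,-1,0^-,0^+,1,\ldots$.

Relabel the outcomes by consecutive integers. Interpolate neighboring log-likelihoods by convex combinations with weight $3t^2-2t^3$, $t\in[0,1]$. The resulting model satisfies (A) on $I=\mathbb R$, and its score is differentiable and non-decreasing in $y$.

Now take $\alpha_0=-1$ and λ = ν = 1. The objective (1) is strictly convex, so the restriction on local extrema holds, and the estimate vanishes if and only if $|s(0,y)|\le1$. Since $c'(0)=w'(0)=0$, the outcomes $0^-$ and $0^+$ have the same MLE, $m=1$. Since $w'(-1)>0$, their scores at α = 0, that is at μ = −1, lie in $(0,1)$ and $(1,\infty)$ respectively. The estimate is thus zero at $0^-$ and nonzero at $0^+$, and no pair of thresholds satisfies (3). □
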